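# Fair Domain Generalization: What a Learned Domain Embedding Certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair domain generalization (FairDG) seeks classifiers that remain accurate and fair on domains absent from training. The method of Lian et al. penalizes the distance correlation between the features and a *learned embedding* of the source domain, although its theory concerns only the domain *label*. We ask what the embedding certifies that the label does not, when domains reweight an unknown $r$-dimensional factor of the input. With labels, or with the penalties as Lian et al. arrange them, no number of sources guarantees equalized odds. If the chain rule behind the penalties is applied in the other order, $m\ge r+2$ generic sources guarantee it on every domain of the family, for arbitrary feature encoders. A penalty of $\kappa$ then bounds the violation by $\kappa^{\min\{1,\,2(m-r-1)/m\}}$ up to logarithms, and this exponent is optimal. We prove this for all factors made of disjoint flat pieces and all smooth factors of dimension at most four. For some curved factors of higher dimension we obtain a smaller exponent.

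## 1 Introduction

A classifier that is fair on its training domains can be unfair after deployment. Lian et al. (2025) study this problem through mutual information (MI) between the prediction, the sensitive group and the source domain. Their bounds also contain a total variation (TV) distance from the target to the sources, which training cannot reduce.

Their algorithm departs from their theory. It first trains a domain classifier, and then makes the features independent of that classifier's representation, as measured by distance correlation (dCor). They report that embeddings work better than labels, that dCor works better than the Hilbert–Schmidt Independence Criterion (HSIC), and that more source domains help. This raises a question: ***what does a small dCor with a learned domain embedding guarantee on an unseen domain?*** We make three contributions.

(1) We bound the equalized odds (EOD) violation on all targets in a family, with no residual distance to the sources. The number of sources required depends only on the intrinsic dimension of the shifting factor.

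(2) We prove matching lower bounds in both the penalty and the error of the domain classifier. We also show that Gaussian HSIC can lack a polynomial guarantee where dCor has one.

(3) We show that the order of the chain rule, which is irrelevant for labels, decides whether an embedding certifies fairness.

## 2 Related Works

The FairDG bounds of Pham et al. (2023) and Lian et al. (2025) make no structural assumption on the shift, and so retain a distance to the target. Structural guarantees often restrict the predictor, as in the linear analyses of Rosenfeld et al. (2021) and Chen et al. (2022). Hyvärinen and Morioka (2016) recover a $d$-dimensional exponential-family statistic with a nonlinear domain classifier, under a rank condition that requires $d+1$ domains. Our domain count does not depend on $d$.

Penalizing dependence on a second network appears in Bahng et al. (2020) and Zhen et al. (2022). The distinction between independence of a parameter and independence of a sufficient statistic goes back to Basu (1955).

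The closest mathematical work concerns projections. A generic projection of an $r$-dimensional measure to $\mathbb R^{r+1}$ is injective almost everywhere (Alberti et al. 2019; Barański et al. 2020). That known fact underlies our threshold $r+2$. Barański et al. (2022) bound the measure of points that nearly collide with a point a fixed distance away. Our Lemma 2 is a version of that estimate with shrinking separation. These works do not consider dependence penalties. To treat dCor we must approximately invert a self-intersecting map in a Sobolev norm. We do so with Whitney-type partitions of unity and a keep-or-drop argument borrowed from wavelet thresholding.

## 3 Problem Formulation

Let $X$ be the input, $Y$ the class and $G$ the group. There are finitely many pairs $(y,g)$, each with positive probability under a reference law $P$.

**Assumption 1.** There is an unknown statistic $T=T(X)\in\mathbb R^d$ such that each $v$ in the unit ball defines a domain
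$$dP_v\propto e^{\langle v,T\rangle}\,dP.$$
The sources are $v_1,\dots,v_m$. The domain label $D$ is uniform, and $Q$ is the resulting training law.

**Assumption 2.** $T$ lies in a compact subset $M$ of a smooth embedded manifold $\mathcal M$ of dimension $r\ge1$, and has bounded density with respect to volume.

For example, if $s$ is age and $T=(s,s^2,\dots,s^d)$, then $r=1$ for every $d$.

**Assumption 3.** The domain embedding $Z_D(X)\in\mathbb R^{m-1}$ is the logit vector of a domain classifier, with the last logit set to zero. It lies in a fixed ball containing the Bayes logits
$$Z^*=AT+b,\qquad (At)_i=\langle v_i-v_m,t\rangle .$$
The feature $Z_E(X)$ is any measurable function into a fixed compact subset of $\mathbb R^{d_E}$. A fixed smooth head maps $Z_E$ to class probabilities, from which $\hat Y$ is drawn.

Every deterministic classifier is covered by taking $Z_E$ to be its one-hot output. The *excess loss* of $Z_D$ is its population cross-entropy minus that of $Z^*$.

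**Penalty:** We use the population form of the conditional dCor of Lian et al. It sums squared distance covariances and variances over strata, weighted by squared stratum probabilities, and then normalizes. With $G$ encoded one-hot, set
$$\mathcal K=\operatorname{dCor}(G,Z_E\mid Y)+\operatorname{dCor}(Z_D,Z_E\mid Y,G).\tag{1}$$

**Fairness:** Let $\Delta^{\rm EOD}_v$ be the TV distance between $P_v(\hat Y\mid y,g)$ and $P_v(\hat Y\mid y,g')$, averaged over classes and pairs of groups. We control
$$\Gamma=\sup_{|v|\le1}\max_{y,g}\ \mathrm{TV}\big(P_v(\hat Y\mid y,g),\,Q(\hat Y\mid y)\big).$$
On every target, $\Delta_v^{\rm EOD}\le2\Gamma$, and each class error rate is within $\Gamma$ of its training value.

Constants $c,C>0$ may depend on the population, the sources and the fixed objects in Assumption 3. They do not depend on the encoders or the target.

## 4 Theoretical Bounds

Proofs are in Appendices A to C. For $m\ge r+2$, put
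$$\alpha=\min\Big\{1,\frac{2(m-r-1)}m\Big\},\qquad 
\beta=\begin{cases}1/3,&m=r+2,\\ 1/2,&m\ge r+3.\end{cases}$$

**Theorem 1 (upper bound on all target domains).** Let $m\ge r+2$. For Lebesgue-almost every choice of sources, the following holds. If $\mathcal K\le\kappa$, the excess loss is at most $\delta$, and $0<\kappa+\delta\le1/2$, then
$$\Gamma\le C\log^6\!\frac1{\kappa+\delta}\,\Big(\underbrace{\kappa^{\alpha}}_{\textbf{Term (1)}}+\underbrace{\delta^{\beta}}_{\textbf{Term (2)}}\Big),$$
provided that one of these conditions holds:

- $r\le4$, or $m\le r+3$, or $m\ge2r+1$;
- $A$ is injective on the tangent space at every point of $M$. This is automatic for almost all sources if $M$ consists of finitely many disjoint flat pieces.

In the remaining cases the bound holds with $\alpha$ replaced by $\min\{\alpha,\,2(m-r+1)/(m+r+1)\}$.

**Term (1)** is controlled by training the features, and **Term (2)** by training the domain classifier. Both can be driven to zero.

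**Theorem 2 (matching lower bounds).** For each $r$ there is a population with two classes, two groups and $M$ made of disjoint flat pieces such that, for almost all sources and one-hot $Z_E$:

(a) If $2\le m\le r+1$, some classifier has $\mathcal K=0$ with $Z_D=Z^*$, yet violates EOD on a target.

(b) If $m\ge r+2$, then for all small $\kappa,\delta$ there are encoders with $\mathcal K\le\kappa$, excess loss at most $\delta$, and $\sup_v\Delta_v^{\rm EOD}\ge c(\kappa^\alpha+\delta^\beta)$.

**Theorem 3 (no polynomial bound for Gaussian HSIC).** Replace each term of (1) by the sum over strata of HSIC, with Gaussian kernels of fixed bandwidth. Take the population of Theorem 2 and $r+2\le m\le2r+1$. For almost all sources and all small $\kappa>0$, some classifier has penalty at most $\kappa$ with $Z_D=Z^*$, while
$$\sup_v\Delta_v^{\rm EOD}\ge c\,(\log(1/\kappa))^{-2(m-r-1)}.$$

**Takeaways:** The guarantee begins at $r+2$ sources, and each further source improves $\alpha$ until there are $2r+2$. For a one-dimensional factor, two sources guarantee nothing in general. Three give $\kappa^{2/3}+\delta^{1/3}$, and four give $\kappa+\delta^{1/2}$, up to logarithms.

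## 5 An Information-Theoretic View

The chain rule splits $I(D,G;Z_E\mid Y)$ in two ways:
$$I(D;Z_E\mid Y)+I(G;Z_E\mid Y,D)=I(G;Z_E\mid Y)+I(D;Z_E\mid Y,G).$$
Lian et al. implement the left side. They substitute embeddings in the arguments but keep the label $D$ in the conditioning. The resulting terms no longer add up to a joint information. On the right side, $D$ is never conditioned on, so substitution gives exactly $I(Z_D,G;Z_E\mid Y)$. Penalty (1) follows the right side.

**Theorem 4 (the order of the chain rule matters).**

(a) Fix $m\ge2$, $p\in(0,1/2]$ and $\epsilon>0$. There is a population with $r=1$ in which, for every choice of $m$ sources, some classifier has error rate $p$ on all domains and satisfies
$$\hat Y\perp(D,G)\mid Y,\qquad \hat Y\perp Z^*\mid Y,\qquad \sup_v\Delta_v^{\rm EOD}\ge2p-\epsilon .$$

(b) Let $m\ge r+2$, $Z_D=Z^*$, and let $Z_E$ be the one-hot prediction. For every population satisfying our assumptions and almost all sources, $\mathcal K=0$ if and only if $\Gamma=0$.

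In (a), all label-based penalties vanish. So do both penalties of Lian et al. with the exact encoders $Z_D=Z^*$ and $Z_G=G$. By (b), penalty (1) excludes precisely the classifiers whose class-conditional behavior varies across groups or targets.

**Takeaways:** Condition the domain penalty on $(Y,G)$ and the group penalty on $Y$ alone. Select the domain encoder by held-out cross-entropy, since overfitting the training set does not make $\delta$ small.

## 6 Conclusion

A learned domain embedding can certify fairness on a whole family of unseen domains where the domain label cannot. We determined how many sources this takes and how strong the certificate is. One gap remains: for curved factors with $r\ge5$ and $r+4\le m\le2r$, our exponents in $\kappa$ need not match. All results are at the population level, and the lower bounds concern these penalties rather than all learning algorithms.

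# Supplementary Material

## A. Lemmas

Write $n=m-1$ and $q=n-r$. Expectations are under $Q$ unless indicated, and $\mathbb E_v$ refers to $P_v$. The ratio $dP_v/dQ=w_v(T)$ is a smooth function of $T$. On bounded sets, $w_v$ is bounded below and has bounded derivatives of every order, uniformly in $v$.

The function $\log(1+\sum_i e^{z_i})$ is smooth and strongly convex on bounded sets. Hence the excess loss is comparable to $\mathbb E|Z_D-Z^*|^2$. Since dCor and Gaussian HSIC are translation invariant, we subtract $b$ from both logit vectors and write $Z^*=AT$.

Fix a compact neighborhood $M^+$ of $M$ in $\mathcal M$. For $t\in M^+$, let $\phi_t$ parametrize $\mathcal M$ as a graph over its tangent plane at $t$, on $\{x\in\mathbb R^r:|x|\le s_0\}$. For small $s_0$, these charts have uniformly bounded derivatives and satisfy $|x|\le|\phi_t(x)-t|\le2|x|$. They cover the points of $M^+$ within $s_0$ of $t$, and they map into $M^+$ when $t\in M$. With $J_t=A\,D\phi_t(0)$,
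$$|A(\phi_t(x)-t)-J_tx|\le C_0|x|^2.\tag{2}$$
Let $\sigma(t)$ be the least singular value of $J_t$. The *ambiguity* of $t$ at resolution $\eta$ is
$$a_\eta(t)=\max\{|t-t'|:\ t'\in M^+,\ |A(t-t')|\le\eta\}.$$

**Lemma 1.** Fix $y,g$ and a set $S$ of classes. Let $\pi_S(Z_E)$ be the probability that the head assigns to $S$. For a random variable $F$, put
$$\Lambda(F)=\mathbb E\big[(\pi_S(Z_E)-Q(\hat Y\in S\mid y))\,F\,\big|\, y,g\big].$$
Then $|\Lambda(F)|\le C\,\mathbb E|F|$, and
$$|P_v(\hat Y\in S\mid y,g)-Q(\hat Y\in S\mid y)|\le C|\Lambda(w_v(T))|.$$
For $k\in C_c^\infty(\mathbb R^n)$, with $\|k\|_*^2=\int|\hat k(\xi)|^2|\xi|^m\,d\xi$,
$$|\Lambda(k(Z_D))|\le C\mathcal K\,(\|k\|_\infty+\|k\|_*).$$

**Lemma 2.** Let $q\ge1$. For almost all sources, every $\theta>0$, and all $0<\eta\le1/2$ and $a\ge\theta\sqrt\eta$,
$$\operatorname{vol}\{t\in M^+:a_\eta(t)\ge a\}\le C_\theta\,\eta^qa^{1-q}\log^4(1/\eta).$$
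Moreover, for almost all sources, $\min_{M^+}\sigma>0$ if $n\ge2r$, and $a_\eta\le C\eta$ if $n\ge2r+1$.

**Lemma 3.** There are $\theta,\eta_0>0$ such that the following hold for $t\in M$, $\eta\le\eta_0$ and $a=a_{8\eta}(t)$.

(a) If $a\ge\theta\sqrt\eta$, then $\sigma(t)\le Ca$ and
$$\operatorname{vol}\{t'\in M^+:|A(t'-t)|<\eta/2\}\ge c\,\eta^r/a.$$

(b) If $a<\theta\sqrt\eta$, then each $z\in B(At,2\eta)$ has a unique $\tau(z)\in M^+$ minimizing $|A\tau-z|$. The map $\tau$ is smooth there, and $|\nabla^j(\tau-t)|\le C_j\eta^{1/2-j}$ for all $j\ge0$.

**Lemma 4.** Let $X=(T,Y,G,U)$ have independent components under $P$, where $Y,G$ are uniform bits and $U$ is uniform on $[0,1]$. For $p\in(0,1/2]$ and $h:M\to[-1,1]$ with $\mathbb Eh(T)=0$, let $Z_E$ be the one-hot code of
$$\hat Y=Y\oplus\mathbf 1\{U\le p(1+(-1)^Gh(T))\}.$$
This classifier has error rate $p$ on every domain, and $\Delta_v^{\rm EOD}=2p|\mathbb E_vh|$. Under $Q$, it satisfies $\hat Y\perp G\mid Y$ and $\hat Y\perp T\mid Y$.

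Suppose $Z_D$ is a function of $T$, and let $\nu$ be the image of the signed measure $h\,dQ$ under $Z_D$. If $\nu=0$, then $\mathcal K=0$. If $Z_D=Z^*$, then
$$\mathcal K^2\le C\int|\hat\nu(\xi)|^2|\xi|^{-m}d\xi,$$
and the HSIC penalty is at most $C\int|\hat\nu(\xi)|^2e^{-c|\xi|^2}d\xi$.

## B. Proofs of Theorems

**Proof of Theorem 1.** Fix a target and write $w=w_v$ and $\ell=\log(1/(\kappa+\delta))$. By Lemma 1, it suffices to bound $\Lambda(w(T))$.

*Step 1: approximate $w(T)$ by functions of $Z^*$.* Take $\eta_0$ small and set $\eta_j=2^{-j}\eta_0$. Let $J$ be the first index with $\eta_J\le\kappa+\delta$. At each level $j\le J$, choose centers $t\in M$ whose images form a maximal $\eta_j$-separated subset of $AM$. Choose smooth $\psi_{j,t}\ge0$, supported in $B(At,2\eta_j)$, that sum to one on $AM$ and satisfy $|\nabla^i\psi_{j,t}|\le C_i\eta_j^{-i}$.

Call a center *ambiguous* if $a_{8\eta_j}(t)\ge\theta\sqrt{\eta_j}$. Let $f_{j,t}$ be the constant $w(t)$ for an ambiguous center, and $w\circ\tau$ otherwise. Put $k_j=\sum_t\psi_{j,t}f_{j,t}$. On $AM$,
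$$k_j-k_{j-1}=\sum_{t,t'}\psi_{j,t}\,\psi_{j-1,t'}\,(f_{j,t}-f_{j-1,t'}).$$
The minimizer $\tau(z)$ does not depend on the center. So a term vanishes identically unless one of its centers is ambiguous. Assign each nonzero term to such a center $s$. Let $\eta$ be the resolution of $s$, and let $a$ be the power of two with $a\le a_{8\eta}(s)<2a$.

Overlapping supports give $|At-At'|\le6\eta$, and hence $|t-t'|\le2a$. Also $\sqrt\eta\le Ca$. By Lemma 3(b), the $i$th derivatives of the term are therefore at most $C_ia\eta^{-i}$, for every $i\ge0$.

Let $B_{\eta,a}$ be the sum of the terms with parameters $(\eta,a)$. Their supports have bounded overlap, so $B_{\eta,a}$ obeys the same derivative bounds. There are $O(\ell^2)$ such blocks, and
$$k_J=k_0+\sum_{\eta,a}B_{\eta,a}\quad\text{on }AM.$$

*Step 2: measure each block.* Fix a block $B$ with $N$ centers. Let $O$ be the set of $t\in M^+$ with $|At-As|\le3\eta$ for one of these centers $s$. Both $s$ and a point attaining its ambiguity have images within $11\eta$ of $At$. Thus $a_{11\eta}\ge a/2$ on $O$, and Lemma 2 gives
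$$\operatorname{vol}(O)\le C\mu,\qquad \mu=\ell^4\eta^qa^{1-q}.$$
The sets in Lemma 3(a) are disjoint subsets of $O$, so $N\le C\mu a\eta^{-r}$.

For integers $i\ge0$ we have $\|\nabla^iB\|_2\le C_ia\eta^{-i}(N\eta^n)^{1/2}$. Interpolating to order $m/2$ by Hölder's inequality in frequency gives
$$\|B\|_\infty+\|B\|_*\le Ca(N/\eta)^{1/2}\le Ca(\mu a\eta^{-r-1})^{1/2}.$$

Next compare $B(Z_D)$ with $B(Z^*)$. The event $|Z_D-Z^*|>\eta$ has probability at most $C\delta/\eta^2$. Off this event, the difference is at most $C(a/\eta)|Z_D-Z^*|\mathbf 1\{T\in O\}$. By Cauchy–Schwarz,
$$\mathbb E|B(Z_D)-B(Z^*)|\le Ca\big(\delta/\eta^2+\sqrt{\delta\mu}/\eta\big).$$

We can bound $|\Lambda(B(Z^*))|$ either directly by $Ca\mu$, or by passing to $Z_D$ and applying Lemma 1. If $\delta/\eta^2>\mu$, we use the direct bound. Otherwise $\delta/\eta^2\le\sqrt{\delta\mu}/\eta$. With $e=a^{2-q}\eta^q$, both cases give
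$$|\Lambda(B(Z^*))|\le C\ell^4\Big[\min\big\{e,\ \kappa\,(e\,a^2\eta^{-r-1})^{1/2}\big\}+\min\big\{e,\ \sqrt{\delta ae}/\eta\big\}\Big].\tag{3}$$

*Step 3: optimize.* If $q=1$, the second minimum in (3) equals $a\min\{\eta,\sqrt{\delta/\eta}\}\le C\delta^{1/3}$. If $q\ge2$, then $ae/\eta^2=a(\eta/a)^{q-2}\le C$, so it is at most $C\sqrt\delta$.

For the first minimum, suppose that $q\le r$ and that, for some $\gamma\ge1$,
$$a^2\eta^{-r-1}e^\gamma\le C.\tag{4}$$
The minimum is then at most $C\min\{e,\kappa e^{(1-\gamma)/2}\}\le C\kappa^{2/(1+\gamma)}$.

For fixed $\eta$, the left side of (4) is a multiple of a power of $a$, and $c\sqrt\eta\le a\le C$. Checking the two endpoints shows that (4) holds with
$$\gamma=\max\Big\{\frac{r+1}q,\ \frac{2r}{q+2}\Big\}.$$
These two values give the exponents $2q/m$ and $2(m-r+1)/(m+r+1)$. The first value is the maximum when $q(r-1)\le2(r+1)$. This includes $q\le2$, and $q<r\le4$.

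If $\min_M\sigma>0$, Lemma 3(a) forces $a\ge c$, so $\gamma=(r+1)/q$ suffices. By Lemma 2, this covers $q=r$. If $q\ge r+1$, then $a_\eta\le C\eta$, and for small $\eta_0$ there are no blocks.

*Step 4: the remaining terms.* The function $k_0$ has bounded support and bounded derivatives, so $|\Lambda(k_0(Z^*))|\le C(\kappa+\sqrt\delta)$. For $t\in M$ we have $k_J(At)=w(t)$ unless $At$ is within $2\eta_J$ of the image of an ambiguous center of level $J$. As in Step 2, such points have volume at most $C\ell^4\eta_J^{(q+1)/2}\le C\ell^4(\kappa+\delta)$. Summing over the $O(\ell^2)$ blocks completes the proof. ∎

**Proof of Theorem 2.** We use Lemma 4 with $p=1/4$ and $d=2r+1$.

*The population.* For a unit vector $\omega$, split $\omega^\perp=E\oplus E'$ into $r$-dimensional subspaces. Take a cube centered at $0$ in $E$ and a cube centered at $\omega$ in $\omega+E'$. Differences of their interior points realize every direction near $\omega$. By compactness, finitely many such pairs realize all directions. Translate the pairs apart, and let $T$ be uniform on their union.

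*Coordinates at a crossing.* Let $m\le2r+1$. Then $A$ has a nonzero kernel, so some pair of cubes has interior points $t_0\ne t_1$ with $At_0=At_1$. For almost all sources, $A$ has maximal rank on $E$, $E'$ and $E+E'$ for every pair.

If $q\ge1$, we can therefore choose affine coordinates $\mathbb R^q\times\mathbb R^q\times\mathbb R^{r-q}$ on $\mathbb R^n$, and affine parametrizations by $[-1,1]^r$ of small patches centered at the two points, such that
$$At_0(x,u)=(x,0,u),\qquad At_1(x,u)=(0,x,u).$$
If $q\le0$, both $E$ and $E'$ map onto $\mathbb R^n$, and we can arrange $At_0(\cdot)=At_1(\cdot)$.

At the two centers, $w_v(t_0)/w_v(t_1)=e^{\langle v-v_m,\,t_0-t_1\rangle}$. Choose $v$ making this ratio exceed one. For small enough patches,
$$W:=w_v\circ t_0-w_v\circ t_1\ge c.$$

Given $f:[-1,1]^r\to[-1,1]$, define $h\,dQ$ to be $c_1$ times the image of $f\,dx\,du$ under $t_0$, minus $c_1$ times its image under $t_1$. For a small fixed $c_1$, we have
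$$|h|\le1,\qquad \mathbb Eh=0,\qquad \mathbb E_vh=c_1\int fW.\tag{5}$$

*Part (a).* Take $f=1$ and $Z_D=Z^*$. Then $\nu=0$ and $\mathbb E_vh>0$.

*The term $\kappa^\alpha$.* Let $1\le q\le r$ and $Z_D=Z^*$. Choose $f_0\in C_c^\infty((-1,1)^q)$ with $|f_0|\le1$, positive integral, and vanishing moments of orders $1,\dots,m$. Let $0\le\chi\le1$ be a nonzero smooth bump in $u$, with $\chi=1$ if $q=r$. For $f=f_0(x/\eta)\chi(u)$ and small $\eta$, (5) gives $\mathbb E_vh\ge c\eta^q$. Moreover,
$$\hat\nu(\xi_1,\xi_2,\xi_3)=c_1\eta^q\big(\hat f_0(\eta\xi_1)-\hat f_0(\eta\xi_2)\big)\hat\chi(\xi_3).$$
The affine change of coordinates affects only constants. With $\zeta=(\xi_1,\xi_2)$, Lemma 4 yields
$$\mathcal K^2\le C\eta^{2q}\int_{\mathbb R^{2q}}\min\{1,(\eta|\zeta|)^{2m}\}\,|\zeta|^{-m}d\zeta\le C\eta^m.$$
The integral converges because $m>2q$. Taking $\eta=c\kappa^{2/m}$ gives a violation of at least $c\kappa^{2q/m}$.

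If $m\ge2r+2$, take $h=c\kappa(w_v-1)$ for a nonconstant $w_v$. Then $\mathcal K\le\kappa$ and $\mathbb E_vh=c\kappa\operatorname{Var}(w_v(T))$.

*The term $\delta^\beta$.* If $q=1$, take $f=\mathbf 1\{|x|\le\eta\}$. Let $Z_D$ agree with $Z^*$, except that it sends $t_1(x,u)$ to $At_0(x,u)$ wherever $f=1$. Then $\nu=0$, the excess loss is at most $C\eta^3$, and the violation is at least $c\eta$. Take $\eta=c\delta^{1/3}$.

For the bound $c\sqrt\delta$, let $m$ be arbitrary. Since $w_v/w_0\propto e^{\langle v,t\rangle}$, some $w_v$ has derivative at most $-c$ in a direction $\omega$ on a small box within one cube. Cut the box into slabs of width $\eta$ perpendicular to $\omega$. Pair the points $t$ of every second slab with $t+\eta\omega$. Give paired points opposite masses as in (5), and let $Z_D$ send both to $At$. Then $\nu=0$, the excess loss is at most $C\eta^2$, and the violation is at least $c\eta$. Take $\eta=c\sqrt\delta$.

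Choosing the construction with the larger violation proves (b). ∎

**Proof of Theorem 3.** Use the crossing above. With Legendre polynomials $L_j$, set
$$K_N(x)=\sum_{j<N}(j+\tfrac12)L_j(0)L_j(x).$$
Then $|K_N|\le N^2$ on $[-1,1]$, and integration against $K_N$ evaluates polynomials of degree below $N$ at zero. Take $f=N^{-2q}\chi(u)\prod_{i\le q}K_N(x_i)$.

The two patches cancel on every polynomial of degree below $N$. Taylor's theorem gives $|\hat\nu(\xi)|\le(C|\xi|)^N/N!$. By Lemma 4, the HSIC penalty is at most $C^N/N!$, which is below $e^{-N}$ for large $N$.

Since $W$ is smooth, Jackson's theorem gives a polynomial of degree below $N$ that approximates it uniformly within $O(N^{-2q-1})$. Hence
$$\int fW=N^{-2q}\int\chi(u)W(0,u)\,du+O(N^{-2q-1})\ge cN^{-2q}.$$
Take $N=\lceil\log(1/\kappa)\rceil$. ∎

**Proof of Theorem 4.** (a) Let $T$ be uniform on the $m+1$ segments $Le_j+[0,1]e_{m+2}\subset\mathbb R^{m+2}$, $j\le m+1$. Let $h$ equal a constant $h_j$ on segment $j$. The $m$ equations $\mathbb E_{v_i}h=0$ have a solution with $\max_j|h_j|=1$.

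Apply Lemma 4. The probability of a flip is $p$ in every stratum of $(Y,G,D)$, so $\hat Y\perp(D,G)\mid Y$. The lemma also gives $\hat Y\perp Z^*\mid Y$. If $|h_j|=1$, the target $v=e_j$ has
$$|\mathbb E_vh|\ge\frac{e^L-m}{e^L+m}.$$
Take $L$ large.

(b) If $\mathcal K=0$, let $\kappa\downarrow0$ in Theorem 1 with $\delta=0$. Conversely, suppose $\Gamma=0$. Then for all $y,g,S$ and $|v|\le1$,
$$\mathbb E_P\big[(\mathbf 1\{\hat Y\in S\}-Q(\hat Y\in S\mid y))\,e^{\langle v,T\rangle}\,\big|\, y,g\big]=0.$$
Uniqueness of Laplace transforms gives $P(\hat Y\in S\mid T,y,g)=Q(\hat Y\in S\mid y)$. Reweighting by a function of $T$ preserves this conditional law. Thus $\hat Y\perp(T,G)\mid Y$ under $Q$, and $\mathcal K=0$. ∎

## C. Proofs for the Lemmas

**Proof of Lemma 1.** The first bound follows from $Q(y,g)>0$. The difference in the second equals $\Lambda(w_v(T))/\mathbb E[w_v(T)\mid y,g]$, and $w_v$ is bounded below.

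For bounded $V\in\mathbb R^{d_E}$ and $V'\in\mathbb R^n$, Székely et al. (2007) express distance covariance through characteristic functions:
$$\operatorname{dCov}^2(V,V')=c_{d_E,n}\iint\frac{|\varphi_{V,V'}(s,\xi)-\varphi_V(s)\varphi_{V'}(\xi)|^2}{|s|^{d_E+1}|\xi|^{n+1}}\,ds\,d\xi.\tag{6}$$
Our variables are bounded and the strata have fixed positive probabilities. So each stratum's distance covariance in (1) is at most $C\mathcal K$. Multiply $\pi_S$ by a smooth cutoff equal to one on the range of $Z_E$. Fourier inversion and Cauchy–Schwarz then give
$$|\operatorname{Cov}(\pi_S(Z_E),k(Z_D)\mid y,g)|\le C\mathcal K\|k\|_*,\qquad |\operatorname{Cov}(\pi_S(Z_E),\mathbf 1\{G=g\}\mid y)|\le C\mathcal K.$$
Finally, $\Lambda(k(Z_D))$ equals the first covariance plus $\mathbb E[k(Z_D)\mid y,g]/Q(g\mid y)$ times the second. ∎

**Proof of Lemma 2.** Draw the sources independently and uniformly from the unit ball. For a unit vector $\omega$, the coordinates of $A\omega$ are independent given $v_m$ and have bounded densities. Thus $\Pr(|A\omega|\le s)\le Cs^n$. Since $\|A\|\le2\sqrt n$, a set of unit vectors covered by $N$ balls of radius $s$ contains one with $|A\omega|\le s$ with probability at most $CNs^n$.

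Fix $t\in M^+$. For $s\le1$, the directions from $t$ to points of $M^+$ at distance in $[\rho,2\rho]$ are covered by $C(1+\rho/s)s^{1-r}$ balls of radius $s$. When $2\rho\le s_0$, this holds because
$$\frac{\phi_t(\lambda\omega)-t}{\lambda}=\int_0^1D\phi_t(u\lambda\omega)\,\omega\,du$$
has norm at least one and is Lipschitz in $(\lambda,\omega)\in[0,2\rho]\times S^{r-1}$. When $2\rho>s_0$, cover $M^+$ itself by $Cs^{-r}$ balls.

We may assume $\eta<\theta^2$, since otherwise the claim follows by enlarging $C_\theta$. For $\rho\ge\theta\sqrt\eta$, take $s=\eta/\rho$, so that $\rho/s\ge\theta^2$. The probability that a point in this shell has its image within $\eta$ of $At$ is at most $C_\theta\,\rho(\eta/\rho)^q$. Summing over dyadic $\rho\ge a$ and integrating in $t$ bounds the expected volume by $C_\theta\,\eta^qa^{1-q}\log(1/\eta)$.

For $\eta=2^{-j}$ there are $O(j)$ relevant dyadic values of $a$. The volumes divided by $\eta^qa^{1-q}j^4$ therefore have summable expectations, and so are almost surely bounded. Monotonicity, and a sequence of values of $\theta$ tending to zero, give the first claim.

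The unit tangent vectors over $M^+$ are covered by $Cs^{1-2r}$ balls of radius $s$. The directions of secants longer than any fixed length are covered by $Cs^{-2r}$ such balls. Letting $s\to0$ shows that $A$ is almost surely an immersion on $M^+$ if $n\ge2r$, and also injective if $n\ge2r+1$. In the latter case, compactness gives a Lipschitz inverse. ∎

**Proof of Lemma 3.** (a) If $a\le s_0$, apply (2) to a point attaining $a$. This gives $\sigma(t)\le16\eta/a+C_0a\le Ca$. If $a>s_0$, the same bound is immediate.

In the chart at $t$, take a centered box of side $c\eta/a$ along a least singular direction of $J_t$, and side $c\eta$ along the others. By (2) and $\eta^2/a^2\le\eta/\theta^2$, its image under $A\phi_t$ is within $\eta/2$ of $At$ for small $c$. Its volume has order $\eta^r/a$.

(b) Choose $\theta$ with $C_0\theta^2\le1$. Moving a distance $\theta\sqrt\eta>a$ in the chart along a least singular direction must change the image by more than $8\eta$. By (2), $\sigma(t)\ge\sqrt\eta/\theta$. With $R=(J_t^\top J_t)^{1/2}$, this means $\|\eta R^{-1}\|\le\theta\sqrt\eta$. Define
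$$F(u)=\eta^{-1}A\big(\phi_t(\eta R^{-1}u)-t\big),\qquad |u|\le6.$$
Then $F(0)=0$, $DF(0)$ is an isometry, and $|\nabla^jF|\le C_j\theta^2$ for $j\ge2$.

Any minimizer $\tau$ for $z$ satisfies $|A(\tau-t)|\le4\eta$. Hence $\tau=\phi_t(x)$ with $|x|<\theta\sqrt\eta$, and (2) gives $|Rx|\le5\eta$. So $u=Rx/\eta$ is an interior minimizer of $|F(u)-\tilde z|^2$, where $\tilde z=(z-At)/\eta$.

For small $\theta$, this function has Hessian at least the identity on $|u|\le6$. The minimizer is therefore unique, and the implicit function theorem bounds all its derivatives in $\tilde z$ uniformly. Substituting into $\tau=\phi_t(\eta R^{-1}u)$ gives the stated bounds. ∎

**Proof of Lemma 4.** Reweighting by a function of $T$ leaves $(Y,G,U)$ independent of $T$, with unchanged law. Averaging the flip probability over $G$ gives $p$ for every value of $T$. Averaging it over $T$ gives $p(1\pm\mathbb E_vh)$ under $P_v$, and $p$ under $Q$. This proves the claims about errors, EOD and independence.

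In each stratum $(y,g)$,
$$\varphi_{Z_E,Z_D}(s,\xi)-\varphi_{Z_E}(s)\varphi_{Z_D}(\xi)=\pm p\,(e^{is_1}-e^{is_2})\int e^{i\langle\xi,z\rangle}d\nu(z).$$
The two marginal laws do not depend on $h$, so neither do the denominators of dCor. Formula (6) now gives the claims about $\mathcal K$. Gaussian HSIC is the integral of the same squared modulus against a Gaussian weight, which gives the last claim. ∎
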